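# Large-Dimensional Characterization of Robust Linear Discriminant Analysis Without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

***Abstract*—For Gaussian data, linear discriminant analysis (LDA) with a regularized M-estimator of covariance is known to be asymptotically equivalent to ordinary regularized LDA when dimension and sample size grow together. We derive a deterministic equivalent of its error for Gaussian scale mixtures with an arbitrary mixing law, with no moment condition and uniformly over compact ranges of the regularization parameter. Outside the Gaussian case, the equivalence fails in both directions. For every M-estimator in the class, there is a contaminated Gaussian law under which ordinary regularized LDA is strictly better, even after optimal tuning. Under infinite variance, by contrast, the classifier based on Tyler's estimator is optimal among all rules that weight samples according to their scale, although it is built on sample means. We also give a closed-form classifier that attains this optimum for every mixing law. It matches regularized LDA on Gaussian data and strictly improves on it for every other scale mixture.**

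Index Terms: *Robust estimation, linear discriminant analysis, heavy tails, random matrix theory.*

## I. Introduction

Linear discriminant analysis (LDA) separates two classes using estimates of their means and common covariance. When the dimension is comparable to the sample size, the covariance estimate must be regularized [2]. For Gaussian classes, the error of the resulting classifier (RLDA) has an explicit deterministic equivalent [3]–[5].

Auguin, Morales-Jimenez and McKay [1] replaced the sample covariance matrix by a regularized M-estimator [6], obtaining a classifier called M-RLDA. Their main theorem says that, for Gaussian data, M-RLDA has the same asymptotic error as RLDA after a change of regularization parameter. It does not cover the heavy-tailed data for which M-estimators are designed.

Several works address parts of this problem. Large-dimensional equivalents of M-estimators appear in [7]–[10], including for elliptical samples. Centering Tyler's estimator at a sample mean is treated in [11], under conditions that keep this mean under control. El Karoui and Kösters [12] study the quadratic forms arising in RLDA for elliptical data with finite variance. Adomaityte, Sicuro and Vivo [13] use the replica method to analyze convex empirical risk minimization for isotropic scale mixtures, including those with infinite variance. Recent results on regularized robust scatter matrices with robust centers concern hypothesis testing [14], [15], and robust LDA under sparsity is surveyed in [16]. To our knowledge, the asymptotic error of M-RLDA has not been determined for heavy-tailed data.

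Theorem 1 determines it for Gaussian scale mixtures with an arbitrary mixing law. These include the Student, Cauchy, Laplace and contaminated Gaussian distributions, and the result of [1] is the case of a constant scale. Theorem 2 then identifies the best way of weighting samples by their scale, and gives a closed-form rule that attains it. Proposition 3 shows that M-RLDA can be strictly worse than RLDA under contamination.

The main difficulty is the centering. Under infinite variance, the error of a sample mean diverges in norm and may be dominated by a few observations. It enters every centered sample, so the spectral norm approximation used in [1] is not available. We instead enclose the M-estimator between two matrices with deterministic weights, and show that both yield the same classifier. This requires a resolvent estimate for unbounded weights and unbounded vectors.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $\Phi$ is the standard normal distribution function. We set $1/\infty=0$.

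## II. Linear discriminant analysis

### A. Model

Let $\mathcal C_0,\mathcal C_1$ index the two training classes, of sizes $n_0,n_1$, and let $n=n_0+n_1$. The samples are

$$y_j=\mu_i+\sqrt{\tau_j}\,C^{1/2}z_j\in\mathbb R^N,\qquad j\in\mathcal C_i, \tag{1}$$

where $C\succeq0$ and the $z_j\sim\mathcal N(0,I_N)$ are independent. The scales $\tau_j$, called *textures*, are the initial terms of two independent i.i.d. sequences, one per class, independent of the $z_j$. They are distributed as a variable $\tau$ with a fixed but arbitrary law on $(0,\infty)$. Test points follow the same model. The data are Gaussian exactly when $\tau$ is constant. Put

$$\mu=\mu_0-\mu_1,\qquad J=E[1/\tau]\in(0,\infty],\qquad F(x)=E\,\Phi(x/\sqrt\tau).$$

The following assumptions hold throughout.

**Assumption 1.** $N/n\to c\in(0,\infty)$ and $n_i/n\to\pi_i\in(0,1)$.

**Assumption 2.** $\|C\|$ and $\|\mu\|$ are bounded. If $J=\infty$, then also $\liminf\mu^TC\mu>0$.

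**Assumption 3.** The spectral distribution of $C$ converges weakly to a law $\nu$ that is not concentrated at $0$.

These are the assumptions of [1], except for the clause on $J=\infty$, which only prevents a vanishing denominator. By moving a constant from $C$ to $\tau$, we normalize $\int x\,\nu(dx)=1$.

Every classifier below is specified by location weights $a_j>0$ and scatter weights $w_j\ge0$, through

$$\hat\mu_i=\frac{\sum_{j\in\mathcal C_i}a_jy_j}{\sum_{j\in\mathcal C_i}a_j},\qquad r_j=y_j-\hat\mu_i\ \ (j\in\mathcal C_i),\qquad \hat S=I_N+\frac1n\sum_{j=1}^nw_jr_jr_j^T. \tag{2}$$

With $\hat\mu=\hat\mu_0-\hat\mu_1$, a point $y$ is assigned to class $0$ when $(y-\frac{\hat\mu_0+\hat\mu_1}2)^T\hat S^{-1}\hat\mu$ exceeds a threshold $\theta$. RLDA is the case $a_j=1$, $w_j=\lambda>0$.

### B. Classification error of linear discriminant analysis

Given the training data, the error on class $i$ is

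$$\epsilon_i(\theta)=F\Big((-1)^i\,\frac{\theta-G_i}{\sqrt D}\Big), \tag{3}$$

where

$$G_i=\Big(\mu_i-\frac{\hat\mu_0+\hat\mu_1}2\Big)^T\hat S^{-1}\hat\mu,\qquad D=\hat\mu^T\hat S^{-1}C\hat S^{-1}\hat\mu .$$

A *radial rule* $(a,w)$ uses $a_j=a(\tau_j)$ and $w_j=w(\tau_j)$, for positive measurable functions $a,w$ with $E\,a(\tau)=1$. These rules may use the unobserved textures, and they include RLDA.

For a radial rule, set $t=\tau w(\tau)$ and $h=\delta t/(1+\delta t)$, where $\delta>0$ solves

$$c\int\frac{x\,\nu(dx)}{\delta+x\,E[\delta t/(1+\delta t)]}=1. \tag{4}$$

The left side decreases strictly from $\infty$ to $0$, so there is exactly one solution. Define

$$\beta=\frac{Eh}{\delta},\qquad T=(I_N+\beta C)^{-1},\qquad \eta=c\int\frac{x^2\,\nu(dx)}{(1+\beta x)^2}.$$

Then (4) reads $\delta=c\int x(1+\beta x)^{-1}\nu(dx)$. Writing $a$ for $a(\tau)$, let

$$H=E[a(1-h)],\qquad U=E[a^2\tau(1-h)],\qquad V=E[h/\tau],$$

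$$\omega=\frac1{V+H^2/U},\qquad b=\omega\Big(\frac HU\,a(1-h)+\frac h\tau\Big),\qquad \sigma^2=E[\tau b^2]. \tag{5}$$

Both $U$ and $V$ may be infinite, but $\omega$ and $\sigma^2$ are finite. Finally, set

$$\bar G_i=\frac{(-1)^i}2\mu^TT\mu-\frac{\delta\omega}2\Big(\frac1{\pi_0}-\frac1{\pi_1}\Big),\qquad
\bar D=\frac{\mu^TCT^2\mu+\eta\sigma^2/(\pi_0\pi_1)}{1-\eta E[h^2]/\delta^2}, \tag{6}$$

and let $\bar\epsilon_i(\theta)$ be (3) with $\bar G_i,\bar D$ in place of $G_i,D$.

The denominator in (6) is positive because $E[h^2]\le\beta\delta$ and $\beta\eta<\delta$. Moreover,

$$E[h^2]\ge\beta^2\delta^2,\qquad \sigma^2\ge1/J. \tag{7}$$

The first bound is Jensen's inequality. The second is trivial if $J=\infty$. Otherwise $V<\infty$, so $Eb=1$, and it follows from the Cauchy–Schwarz inequality. With Assumption 2, (7) gives $\liminf\bar D>0$.

**Proposition 1.** *For every radial rule, $\sup_\theta|\epsilon_i(\theta)-\bar\epsilon_i(\theta)|\to0$ almost surely (a.s.).*

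The proof is given in Section III-A.

### C. Sensitivity to the distribution of the textures

For a given $\beta$, the weights affect $\bar D$ through two numbers. The quantity $E[h^2]$ measures how unevenly the samples contribute to $\hat S$, and $\sigma^2$ is the effective noise level of the estimated means.

If $\tau$ is constant, then $h$ is constant and $\omega=\sigma^2=\tau$. Both bounds in (7) are then equalities, and (6) is the Gaussian formula of [3], [5]. For RLDA with general $\tau$, one finds $b=(1-h)/E[1-h]$. When $C=I_N$, this agrees with the replica equations for the square loss in [13].

## III. Robust LDA using Maronna's M-estimators

M-RLDA uses the sample means ($a_j=1$) and $\hat S=\hat C(\rho)/\rho$, where

$$\hat C(\rho)=\frac{1-\rho}{n-2}\sum_{j=1}^n u\Big(\frac1Nr_j^T\hat C(\rho)^{-1}r_j\Big)r_jr_j^T+\rho I_N . \tag{8}$$

The factor $1/N$ is the normalization used in the proofs of [1]. We allow two kinds of function $u$, each with its range $\mathcal R$ of values of $\rho$. In both cases, $\phi(x)=xu(x)$.

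- *Maronna's class:* $u$ is positive, continuous and nonincreasing on $[0,\infty)$, and $\phi$ is nondecreasing with $\phi\le1/c$. Here $\mathcal R=(0,1)$. Huber's function is an example.
- *Tyler's function:* $u(x)=1/(cx)$. Here $\mathcal R=\{\rho\in(0,1):1-\rho<c\,\nu((0,\infty))\}$.

We omit $\rho=1$, for which $\hat S=I_N$ and $u$ plays no role.

### A. Asymptotic performance of M-RLDA

The function $g(x)=x/(1-(1-\rho)c\phi(x))$ is an increasing bijection of $(0,\infty)$. Let $\gamma>0$ solve

$$\int\frac{x\,\nu(dx)}{\rho\gamma+(1-\rho)\,x\,E\,\phi(g^{-1}(\gamma\tau))}=1. \tag{9}$$

The left side is continuous and decreases strictly to $0$. For $\rho\in\mathcal R$ it exceeds $1$ near $\gamma=0$. Hence $\gamma$ exists, is unique, and is continuous in $\rho$. Define

$$d(\tau)=g^{-1}(\gamma\tau),\qquad w_\rho(\tau)=\frac{1-\rho}\rho\,u(d(\tau)). \tag{10}$$

Weights of this form go back to [7]. Substitution into (4) shows that the radial rule $(1,w_\rho)$ satisfies

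$$\delta=\rho c\gamma,\qquad h=(1-\rho)c\,\phi(d(\tau))\le1-\rho,\qquad d(\tau)=\frac{\tau\delta(1-h)}{\rho c}. \tag{11}$$

In particular, $t=\tau w_\rho(\tau)$ is bounded.

We will show that M-RLDA has the error of this radial rule. Unless stated otherwise, we condition on the textures, so "deterministic" means depending only on them. The strong law of large numbers will be needed for only countably many functions of $\tau$.

Let $X=n^{-1/2}C^{1/2}[z_1,\dots,z_n]$. For $|s|\sup_N\|C\|\le1/2$, let $\delta_s$ solve (4) with the first $\delta$ in the denominator replaced by $\delta(1+sx)$. Put

$$\beta_s=E\frac{t}{1+\delta_st},\qquad T_s=(I_N+(s+\beta_s)C)^{-1}.$$

**Lemma 1** (Quadratic forms with unbounded weights). *Let $M\succeq0$ be deterministic $n\times n$ matrices whose spectral distributions converge weakly to the law of a variable $t\in(0,\infty)$. Fix $s$ as above and $\varepsilon,p>0$. Uniformly over deterministic $v,\alpha$ with $\|v\|^2+\alpha^T(I_n+M)^{-1}\alpha\le1$,*

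$$\Big|(v+X\alpha)^T(I_N+sC+XMX^T)^{-1}(v+X\alpha)-v^TT_sv-\delta_s\alpha^T(I_n+\delta_sM)^{-1}\alpha\Big|\le\varepsilon$$

*with probability $1-O(n^{-p})$.*

The proof is in Section VI-A. Neither $\|M\|$ nor $\|\alpha\|$ needs to be bounded.

We next put the centering in this form. Take deterministic weights $(a_j,w_j)$, and let $p_j=a_j/\sum_{k\in\mathcal C_i}a_k$ for $j\in\mathcal C_i$. Let $\alpha_i,\zeta_i\in\mathbb R^n$ be supported on $\mathcal C_i$, with entries

$$\alpha_{ij}=p_j\sqrt{n\tau_j},\qquad \zeta_{ij}=1/\sqrt{n\tau_j}.$$

Then $\zeta_i^T\alpha_i=1$. Let $P=I_n-\sum_i\alpha_i\zeta_i^T$, with columns $P_j$, and let $W=\mathrm{diag}(w_j\tau_j)$. The quantities in (2) become

$$\hat\mu_i-\mu_i=X\alpha_i,\qquad r_j=\sqrt{n\tau_j}\,XP_j,\qquad \hat S=I_N+XMX^T,\quad M=PWP^T. \tag{12}$$

The matrix $M$ is block diagonal with respect to the classes, and $\mathrm{rank}(M-W)\le4$.

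For any $\delta>0$, put $h_j=\delta w_j\tau_j/(1+\delta w_j\tau_j)$, $\Gamma=(I_n+\delta M)^{-1}$, and

$$H_i=\sum_{j\in\mathcal C_i}p_j(1-h_j),\quad U_i=n\sum_{j\in\mathcal C_i}p_j^2\tau_j(1-h_j),\quad V_i=\frac1n\sum_{j\in\mathcal C_i}\frac{h_j}{\tau_j},\quad \omega_i=\frac1{V_i+H_i^2/U_i}.$$

**Lemma 2** (Effect of centering). *We have $\alpha_i^T\Gamma\alpha_i=\omega_i$. For $j\in\mathcal C_i$,*

$$|\Gamma_{jj}-(1-h_j)|\le\frac{2\alpha_{ij}^2}{U_i}+2\omega_i\zeta_{ij}^2,\qquad \big|(P_j^T\Gamma P_j)^{1/2}-\Gamma_{jj}^{1/2}\big|\le\zeta_{ij}\,\omega_i^{1/2}.$$

*Proof.* Work in one block and drop the index $i$. Let $L=\mathrm{diag}(h_j)$, so that $\delta W(I-L)=L$, and set

$$\psi=\omega\Big(\frac HU(I-L)\alpha+L\zeta\Big),\qquad \Gamma_0=I-L-\frac{(I-L)\alpha\alpha^T(I-L)}U .$$

One has $\zeta^T\psi=1$ and $\alpha^T\psi=\omega$. Therefore

$$\delta WP^T\psi=\delta W(\psi-\omega\zeta)=\omega\tfrac HU\alpha-\psi.$$

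Applying $P$, with $P\alpha=0$ and $P\psi=\psi-\alpha$, gives $(I+\delta M)\psi=\alpha$. Hence $\alpha^T\Gamma\alpha=\omega$.

Next, $P^T\Gamma_0=\Gamma_0$ and $\delta PW\Gamma_0=P(I-\Gamma_0)$. It follows that

$$(I+\delta M)\Gamma_0=I-\alpha\zeta^T(I-\Gamma_0)=I-\alpha\psi^T/\omega,$$

so $\Gamma=\Gamma_0+\psi\psi^T/\omega$. The first inequality follows because $\omega H^2\le U$. The second is the triangle inequality for the norm defined by $\Gamma$. □

We say that deterministic weights have *profile* $(t,\omega(\cdot))$ if the empirical law of the $w_j\tau_j$ converges weakly to the law of $t$, and $\omega_i(\delta)\to\omega(\delta)/\pi_i$ for each $\delta>0$, where $\omega(\cdot)$ is finite and differentiable.

**Lemma 3** (Bracketing). *Let $(a_j,w_j^-)$ and $(a_j,w_j^+)$ be deterministic weights with the same profile, and let $S^\pm$ be their matrices in (2). Suppose that a classifier satisfies, a.s.,*

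$$\|\hat\mu_i-\mu_i-X\alpha_i\|\to0,\qquad (1-o(1))S^-\preceq\hat S\preceq(1+o(1))S^+. \tag{13}$$

*Then $G_i-\bar G_i\to0$ and $D-\bar D\to0$ a.s., where (6) is evaluated with $\omega=\omega(\delta)$ and $\sigma^2=\frac{d}{d\delta}(\delta\omega(\delta))$ at the solution of (4). If $\liminf\bar D>0$, then also $\sup_\theta|\epsilon_i-\bar\epsilon_i|\to0$ a.s.*

*Proof.* Write $e_i=\hat\mu_i-\mu_i$ and $q_s(v)=v^T(\hat S+sC)^{-1}v$. Since $S^\pm+sC\succeq S^\pm/2$, the bracket (13) persists when $sC$ is added to all three matrices. Also, $q_s^{1/2}$ is a norm bounded by $\sqrt2\|\cdot\|$. Lemmas 1 and 2 and the Borel–Cantelli lemma therefore give, for fixed $s,k,k_0,k_1$,

$$q_s(k\mu+k_0e_0+k_1e_1)=k^2\mu^TT_s\mu+\delta_s\omega(\delta_s)\Big(\frac{k_0^2}{\pi_0}+\frac{k_1^2}{\pi_1}\Big)+o(1)\quad\text{a.s.} \tag{14}$$

The claim for $G_i$ follows from the identities

$$2G_0=q_0(\mu-e_1)-q_0(e_0),\qquad 2G_1=q_0(e_1)-q_0(\mu+e_0). \tag{15}$$

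As in [12], we obtain $D$ by differentiation: $D=-\partial_sq_s(\hat\mu)|_{s=0}$. The function $s\mapsto q_s(\hat\mu)$ is convex, so its derivative at $0$ lies between its left and right difference quotients. Its equivalent in (14) is differentiable at $0$, uniformly in $N$. Letting $n\to\infty$ and then $s\to0$ along a sequence shows that the two derivatives differ by $o(1)$.

Implicit differentiation at $s=0$ gives $\delta'=-\eta(1+\beta')$ and $\beta'=-\delta'E[h^2]/\delta^2$. Thus $1+\beta'=(1-\eta E[h^2]/\delta^2)^{-1}$, and the derivative of the equivalent is $-\bar D$.

The last claim holds because $F$ is a continuous distribution function. □

*Proof of Proposition 1.* The strong law, which also applies to nonnegative variables with infinite mean, gives $H_i\to H$, $U_i\to U/\pi_i$ and $V_i\to\pi_iV$. Hence $\omega_i\to\omega/\pi_i$, with $\omega$ given by (5) as a function of $\delta$.

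When $\delta$ varies in a compact subset of $(0,\infty)$, both $h$ and $1-h$ change by bounded factors. So the finiteness of $U$ and $V$ does not depend on $\delta$, and finite expectations can be differentiated. Using $\delta\,\partial_\delta h=h(1-h)$, we find for $V<\infty$ that

$$(\delta\omega)'=\omega^2\Big(E\frac{h^2}\tau+\frac{2H}UE[ah(1-h)]+\frac{H^2}{U^2}E[a^2\tau(1-h)^2]\Big)=E[\tau b^2],$$

where the last two terms are absent if $U=\infty$. If $V=\infty$, then $\omega\equiv0$ and $\sigma^2=0$. Lemma 3 applies with $S^\pm=\hat S$. □

**Lemma 4** (Asymptotic behavior of $\hat C(\rho)$). *Let $\mathcal I\subset\mathcal R$ be a compact interval. Almost surely, for all large $n$, (8) has a unique positive definite solution for every $\rho\in\mathcal I$, and $\hat C(\rho)/\rho$ is nonincreasing in $\rho$. For each $\rho\in\mathcal I$, M-RLDA satisfies (13) for weights $(1,w_j^\pm)$ that have the profile of the radial rule $(1,w_\rho)$.*

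The proof is in Section VI-B. We can now state the main result.

**Theorem 1** (Deterministic equivalent of the error of M-RLDA). *Let the data follow (1), with any law of $\tau$ on $(0,\infty)$, and let Assumptions 1–3 hold. Let $u$ belong to Maronna's class or be Tyler's function. For every compact interval $\mathcal I\subset\mathcal R$ and $i=0,1$,*

$$\sup_{\rho\in\mathcal I}\ \sup_{\theta\in\mathbb R}\ \Big|\epsilon_i^{\mathrm{M\text{-}RLDA}}(\rho,\theta)-F\Big((-1)^i\frac{\theta-\bar G_i(\rho)}{\sqrt{\bar D(\rho)}}\Big)\Big|\xrightarrow{\ \mathrm{a.s.}\ }0,$$

*where $\bar G_i(\rho)$ and $\bar D(\rho)$ are given by (4)–(6) with $a=1$ and $w=w_\rho$ from (9)–(10).*

*Proof.* For fixed $\rho$, combine Lemmas 3 and 4.

For uniformity, note that $\delta,\beta,\eta,E[h^2],\omega,\sigma^2$ are continuous in $\rho$. This follows by dominated convergence: we have $\rho\le1-h\le1$, the ratio $h/\tau$ is bounded for Maronna's class, and $h=1-\rho$ for Tyler's function. Hence the equivalents in (6), and in (14) at $s=0$, are continuous on $\mathcal I$ uniformly in $N$. Also, $\bar D$ is bounded away from $0$ on $\mathcal I$ for large $N$.

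By Lemma 4, each $q_0(v)$ is monotone in $\rho$. Convergence on finite grids therefore makes (14) uniform in $\rho$ at $s=0$. By (15), $G_i-\bar G_i\to0$ uniformly.

For $\rho\le\rho'$, the matrix $B=\hat S(\rho')^{-1}-\hat S(\rho)^{-1}$ satisfies $0\preceq B\preceq I_N$. Thus

$$\big|\sqrt{D(\rho')}-\sqrt{D(\rho)}\big|^2\le\|C\|\,\|B\hat\mu\|^2\le\|C\|\,\hat\mu^TB\hat\mu .$$

The last factor is an increment of $q_0(\hat\mu)$, so the grid argument applies to $D$ as well. □

**Remark 1.** If $\tau$ is constant, so is $w_\rho(\tau)$, and the radial rule is RLDA with $\lambda=w_\rho(\tau)$. This recovers the equivalence in [1, Theorem 1], now uniformly in $\rho$ and $\theta$.

### B. Choice of estimator in heavy-tailed data

Define the *separation* $\Delta=(\bar G_0-\bar G_1)/\sqrt{\bar D}$. As $\theta$ varies, $(\bar\epsilon_0,\bar\epsilon_1)$ traces the curve

$$\big(F(x-\Delta/2),\ F(-x-\Delta/2)\big),\qquad x\in\mathbb R .$$

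A larger separation therefore lowers the whole error curve. For $\pi_0=\pi_1$ and $\theta=0$, both errors equal $F(-\Delta/2)$.

The bounds (7) suggest taking both sets of weights proportional to $1/\tau_j$. Let $\tilde\mu_i$ be the coordinatewise median of class $i$. Define *inverse-weighted RLDA* (I-RLDA) by (2) with

$$\hat\tau_j=\frac1N\|y_j-\tilde\mu_i\|^2+n^{-1/2},\qquad a_j=\frac1{\hat\tau_j},\qquad w_j=\frac\lambda{\hat\tau_j}. \tag{16}$$

It requires no fixed-point iteration. Inverse-scale weighting itself is not new: it appears in Tyler's joint estimator [17], in discriminant analysis [18] and in location testing [19]. What we add is its exact error and its optimality in the present regime.

**Lemma 5.** *The conclusion of Theorem 1 holds for I-RLDA, uniformly over $\lambda$ in compact subsets of $(0,\infty)$, with $t=\lambda$ and $\omega=\sigma^2=1/J$ in (4) and (6).*

The proof is in Section VI-C.

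**Theorem 2** (Optimal weighting). *Take any radial rule, or M-RLDA with any $u$ and $\rho\in\mathcal R$, and let $\beta,\delta,\bar D,\Delta$ be its parameters. Then I-RLDA with $\lambda=\beta/(1-\beta\delta)$ has the same value of $\bar G_0-\bar G_1$, and*

$$\bar D^{\rm I}\le\bar D,\qquad \Delta^{\rm I}\ge\Delta .$$

*Either $\bar D^{\rm I}=\bar D$, in which case we call the rule efficient, or $\limsup\bar D^{\rm I}/\bar D<1$. Moreover:*

*(i) RLDA, and M-RLDA with strictly increasing $\phi$, are efficient if and only if the data are Gaussian.*

*(ii) Let $\chi=E[\tau]\,E[1/\tau]\in[1,\infty]$. M-RLDA with Tyler's function is efficient if and only if the data are Gaussian or $\chi=\infty$. For $\chi<\infty$, it has*

$$\sigma^2=\frac1J\Big(1+\frac{\rho^2(\chi-1)}{(\rho+(1-\rho)\chi)^2}\Big). \tag{17}$$

*Proof.* Since $\beta\delta=Eh<1$, the value $\lambda$ is positive, and $\lambda\delta/(1+\lambda\delta)=\beta\delta$. The same $\delta$ therefore solves (4) for $t=\lambda$, and the two rules share $\beta,T,\eta$. By Lemma 5,

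$$\bar D^{\rm I}=\frac{\mu^TCT^2\mu+\eta/(J\pi_0\pi_1)}{1-\beta^2\eta}.$$

By (7), $\bar D^{\rm I}\le\bar D$, with equality if $h$ is constant and $\sigma^2=1/J$. Otherwise one of the inequalities in (7) is strict. Neither involves $N$, and $\mu^TCT^2\mu$ is bounded, so the ratio stays away from $1$.

For Gaussian data, both bounds in (7) are equalities. For the rules in (i), $h$ is strictly increasing in $\tau$, so it is constant only if $\tau$ is.

For Tyler's function, $h=1-\rho$, $H=\rho$, $U=\rho E\tau$ and $V=(1-\rho)J$. If $J=\infty$, then $\sigma^2=0=1/J$. Otherwise,

$$b=\frac{\rho/E\tau+(1-\rho)/\tau}{\rho/E\tau+(1-\rho)J}.$$

This gives $\sigma^2=1/J$ when $E\tau=\infty$, and (17) when $E\tau<\infty$. Finally, $\chi=1$ exactly when $\tau$ is constant. □

The loss in (17) vanishes at both ends of the range of $\chi$. Informally, when the sample mean is very noisy, its error is present in every $r_j$. The M-estimator is then large in that direction, and its inverse removes the error from the discriminant.

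*Calibration of the regularization parameter.* The Gaussian error estimator of [3] can be adapted to I-RLDA. Put

$$\hat h=\frac1n\mathrm{Tr}[I_N-\hat S^{-1}],\qquad \hat\delta=\frac{\hat h}{\lambda(1-\hat h)},\qquad \hat D=\frac{\hat\mu^T(\hat S^{-1}-\hat S^{-2})\hat\mu}{\lambda(1-\hat h)^2},$$

$$\hat G_i=(-1)^i\Big(\frac12\hat\mu^T\hat S^{-1}\hat\mu-\frac{n\hat\delta}{\sum_{j\in\mathcal C_i}1/\hat\tau_j}\Big).$$

**Algorithm 1** (Calibrated I-RLDA)

1. Compute the weights (16).
2. Choose $\lambda$ to maximize $(\hat G_0-\hat G_1)/\hat D^{1/2}$ over a compact interval $\mathcal L\subset(0,\infty)$.
3. Classify with the threshold $\theta=(\hat G_0+\hat G_1)/2$.

**Proposition 2.** *Both class-conditional errors of Algorithm 1 equal $F(-\frac12\max_{\lambda\in\mathcal L}\Delta^{\rm I}(\lambda))+o(1)$ a.s.*

The proof is in Section VI-D.

## IV. Application to specific distributions

### A. Student and Laplace data

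For Student data with $k$ degrees of freedom, $J=1$. We have $E\tau=k/(k-2)$ if $k>2$, and $E\tau=\infty$ otherwise. M-RLDA with Tyler's function thus has

$$\sigma^2=1+\frac{2\rho^2(k-2)}{(k-2\rho)^2}\quad(k>2),\qquad \sigma^2=1\quad(0<k\le2).$$

It is efficient for $k\le2$, which includes Cauchy data, and inefficient for every finite $k>2$.

For Laplace data, $\tau$ is exponential and $J=\infty$. Both Tyler's M-RLDA and I-RLDA then have $\omega=\sigma^2=0$, so estimating the means has no asymptotic cost.

### B. Contaminated Gaussian data

Take $C=I_N$, $\pi_0=\pi_1$, $\theta=0$ and a fixed $\|\mu\|>0$. Let $\tau=1/\varepsilon$ with probability $\varepsilon$, and $\tau=1$ otherwise.

**Proposition 3.** *Fix any $u$ allowed in Theorem 1. For all sufficiently small $\varepsilon>0$, the limiting error of RLDA with $\lambda=\sqrt\varepsilon$ is strictly smaller than the infimum over $\rho\in\mathcal R$ of the limiting error of M-RLDA.*

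*Proof.* Here $\delta=c/(1+\beta)$ and $\sigma^2\ge1/J\ge1$. By (6),

$$\Delta^2=\frac{\|\mu\|^4(1-E[h^2]/c)}{\|\mu\|^2+4c\sigma^2}\le\Delta_0^2:=\frac{\|\mu\|^4}{\|\mu\|^2+4c}.$$

Let $\varepsilon\to0$. For RLDA, $\beta\le\lambda E\tau\to0$, so $\delta\to c$ and $Eh\to0$. Also

$$\sigma^2=\frac{E[\tau(1-h)^2]}{(1-Eh)^2}\le\frac{1+(1+\delta/\sqrt\varepsilon)^{-2}}{(1-Eh)^2}\to1 .$$

Hence its separation tends to $\Delta_0$.

It remains to exclude a sequence $(\varepsilon,\rho)$, with $\varepsilon\to0$, along which the separation of M-RLDA tends to $\Delta_0$. Along such a sequence, $E[h^2]\to0$ and $\sigma^2\to1$. Since $Eh=c\beta/(1+\beta)$, we get $\delta\to c$. The value $h(1)$ of $h$ at $\tau=1$ also tends to $0$.

By (11), eventually $d(1)\ge1/2$, so $h(1)\ge(1-\rho)c\phi(1/2)$. Therefore $\rho\to1$, and $h\to0$ at both values of $\tau$. In (5), this gives $H\to1$, $U\to2$, $V\to0$, and $b\to1$ at both values. Thus $\sigma^2\to\lim E\tau=2$, a contradiction. □

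Here the outliers inflate the sample covariance in their own directions, which lets RLDA cancel their effect on the sample means. An M-estimator downweights them in the covariance but leaves them in the means.

## V. Conclusions

We have characterized the asymptotic error of M-RLDA for Gaussian scale mixtures without moment assumptions. Robust covariance estimation alone can lower or raise this error relative to RLDA. Weighting the means and the covariance together, as I-RLDA does, is at least as good as every radial rule. For any non-Gaussian scale mixture and any fixed RLDA parameter, it gives a strict improvement.

This optimality is among radial rules, not among all classifiers. Our analysis also does not cover mislabeled samples, or outliers whose covariance is not proportional to $C$.

## VI. Appendix

### A. Proof of Lemma 1

The law of $X$ is invariant under right multiplication by orthogonal matrices, so we may take $M=\mathrm{diag}(m_j)$. Let $x_j$ be the columns of $X$, and set $R=I_N+sC$ and $Q=(R+XMX^T)^{-1}$. Let $Q_j$ be $Q$ with the $j$th term removed, and let $\ell_j=x_j^TQ_jx_j$. Then $\|Q\|,\|Q_j\|\le2$ and

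$$Qx_j=\frac{Q_jx_j}{1+m_j\ell_j},\qquad Q_j-Q=\frac{m_j\,Q_jx_jx_j^TQ_j}{1+m_j\ell_j}. \tag{18}$$

Write $A\prec B$ if $\mathbb P(|A|>n^\epsilon B)=O(n^{-p})$ for all $\epsilon,p>0$, uniformly in the indices and deterministic vectors involved. Steps 1 and 2 are the standard leave-one-out argument (see, e.g., [12]), arranged so that no bound on $m_j$ is used.

*Step 1: the normalized trace.* Let $\bar\delta=E[n^{-1}\mathrm{Tr}\,CQ]$. The matrix $Q_j-Q$ has rank at most one and norm at most $2$. Changing or removing one column therefore changes $n^{-1}\mathrm{Tr}\,CQ$ by $O(1/n)$. The bounded differences inequality and concentration of Gaussian quadratic forms give

$$\ell_j-\bar\delta\prec n^{-1/2}. \tag{19}$$

Clearly $\bar\delta$ is bounded. To bound it from below, choose $\kappa>0$ such that, for large $n$, at least $2\kappa n$ eigenvalues of $C$ exceed $1/2$. Then choose $K$ such that at most $\kappa n$ of the $m_j$ exceed $K$.

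On the orthogonal complement of the corresponding columns, the quadratic form of $Q^{-1}$ is bounded by $2+K\|X\|^2$. So at least $N-\kappa n$ eigenvalues of $Q$ are at least $(2+K\|X\|^2)^{-1}$. These spectral subspaces of $C$ and $Q$ intersect in dimension at least $\kappa n$. Hence

$$\frac1n\mathrm{Tr}\,CQ\ge\frac{\kappa}{2(2+K\|X\|^2)} .$$

Since $\|X\|$ is bounded in probability, $\liminf\bar\delta>0$.

*Step 2: deterministic directions.* Let $v,v'$ be unit vectors. Gaussian tails give $v^TQ_jx_j\prec n^{-1/2}$. Since $m_j/(1+m_j\ell_j)\le1/\ell_j$, (18) and (19) give $v^T(Q_j-Q)v'\prec n^{-1}$. This difference is also bounded by $2$. Burkholder's inequality, applied to the martingale that reveals the columns in turn, then yields

$$v^T(Q-EQ)v'\prec n^{-1/2}.$$

Put $\bar m_j=m_j/(1+m_j\bar\delta)\le1/\bar\delta$ and $\bar\beta=n^{-1}\sum_j\bar m_j$. By (18),

$$v^T(I_N-QR)v'=\sum_j\frac{m_j}{1+m_j\ell_j}(v^TQ_jx_j)(x_j^Tv').$$

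Replacing the $j$th coefficient by $\bar m_j$ changes it by at most $|\ell_j-\bar\delta|/(\ell_j\bar\delta)$. The sum therefore changes by $\prec n^{-1/2}$. The left side is bounded and the modified sum has polynomially bounded moments, so we may take expectations:

$$v^T(I_N-E[Q]R)v'=\frac1n\sum_j\bar m_j\,v^TE[Q_j]Cv'+o(1)=\bar\beta\,v^TE[Q]Cv'+o(1).$$

This is uniform in $v,v'$, so $\|EQ-(R+\bar\beta C)^{-1}\|\to0$. Taking the trace against $C$ shows that every limit point of $\bar\delta$ solves the equation defining $\delta_s$. Hence $\bar\delta\to\delta_s$, $\bar\beta\to\beta_s$ and $\|EQ-T_s\|\to0$. This handles $v^TQv$.

*Step 3: the vector $X\alpha$.* Write $X\alpha=\sum_jf_j\xi_j$, with $\xi_j=\sqrt{1+m_j}\,x_j$ and $f_j=\alpha_j/\sqrt{1+m_j}$. By hypothesis, $\sum_jf_j^2\le1$.

For $k\ne j$, we have $m_kx_k^TQ_jx_k\le1$. Consequently,

$$\|Q_j\xi_k\|^2\le2\,\xi_k^TQ_j\xi_k\le2(1+2\|x_k\|^2)\prec1 .$$

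The vector $Q_j\xi_k$ is independent of $x_j$, and $\sqrt{1+m_j}/(1+m_j\ell_j)\prec1$. From (18) and (19),

$$v^TQ\xi_j\prec n^{-1/2},\qquad \xi_k^TQ\xi_j\prec n^{-1/2}\ \ (k\ne j),\qquad \xi_j^TQ\xi_j-\frac{(1+m_j)\bar\delta}{1+m_j\bar\delta}\prec n^{-1/2}.$$

Now multiply the columns of $X$ by independent uniform signs. This preserves the law of $X$ and leaves $Q$ unchanged. Conditionally on $X$, Khintchine's inequalities for linear and quadratic forms in these signs give

$$\sum_jf_j\,v^TQ\xi_j\prec n^{-1/2},\qquad \sum_{j\ne k}f_jf_k\,\xi_j^TQ\xi_k\prec n^{-1/2}.$$

The remaining diagonal sum is within $\prec n^{-1/2}$ of

$$\sum_jf_j^2\frac{(1+m_j)\bar\delta}{1+m_j\bar\delta}=\delta_s\alpha^T(I_n+\delta_sM)^{-1}\alpha+o(1).$$

The last error is uniform because the fractions are Lipschitz in $\bar\delta$ near $\delta_s$, uniformly in $m_j$. □

### B. Proof of Lemma 4

Denote the weights of M-RLDA in (2) by

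$$\hat w_j=\frac n{n-2}\,\frac{1-\rho}\rho\,u(\hat d_j),\qquad \hat d_j=\frac{r_j^T\hat S^{-1}r_j}{\rho N}. \tag{20}$$

*Step 1: existence.* For Maronna's class, (20) defines a continuous map of $[0,2u(0)/\rho]^n$ into itself. Brouwer's theorem gives a solution.

For Tyler's function, (8) has the form

$$\hat C=\kappa_n\sum_j\frac{r_jr_j^T}{r_j^T\hat C^{-1}r_j}+\rho I_N,\qquad \kappa_n=\frac{(1-\rho)N}{c(n-2)}\to1-\rho .$$

By [6, Theorem 3(a)], this equation has a unique positive definite solution if the $r_j$ are nonzero, $n\kappa_n<N$, and every nonzero proper subspace $\mathcal V$ contains fewer than $\dim\mathcal V/\kappa_n$ of the $r_j$. That theorem is stated over $\mathbb C$; for real data, uniqueness makes the solution real.

It suffices to check that $\kappa_n|A|<\mathrm{rank}(r_j)_{j\in A}$ for every nonempty index set $A$. By (12), this rank is a.s. the minimum of $\mathrm{rank}\,C$ and $\mathrm{rank}(P_j)_{j\in A}$. The latter equals $|A|$ unless $A$ contains a whole class, and is always at least $|A|-2$. Moreover,

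$$\liminf n^{-1}\mathrm{rank}\,C\ge c\,\nu((0,\infty))>1-\rho .$$

The condition thus holds for large $n$, uniformly on $\mathcal I$.

*Step 2: uniqueness and monotonicity.* We use a standard comparison argument (compare [9], [10]). The matrix $\hat S$ is a fixed point of

$$\mathcal F_\rho(\Sigma)=I_N+\frac{1-\rho}{n-2}\sum_j\frac{\phi(k_j/\rho)}{k_j}\,r_jr_j^T,\qquad k_j=\frac1Nr_j^T\Sigma^{-1}r_j .$$

This map is nondecreasing in $\Sigma$ and nonincreasing in $\rho$. For $l\ge1$, it satisfies $\mathcal F_\rho(l\Sigma)\preceq l\mathcal F_\rho(\Sigma)-(l-1)I_N$.

Let $\Sigma,\Sigma'$ be fixed points for $\rho\le\rho'$, and let $l$ be the least number with $\Sigma'\preceq l\Sigma$. If $l>1$, then $\Sigma'\preceq\mathcal F_\rho(l\Sigma)\preceq l\Sigma-(l-1)I_N$, contradicting minimality. Hence $\Sigma'\preceq\Sigma$, which proves both claims.

*Step 3: the brackets.* Fix $\rho$. Call $j$ *regular* if $n^{-1/2}\le\tau_j\le n^{1/2}$, and *exceptional* otherwise. For measurable $\varphi\ge0$, the strong law and truncation give

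$$\frac1{n_i}\sum_{j\in\mathcal C_i\ \text{regular}}\varphi(\tau_j)\to E\varphi(\tau)\in[0,\infty],\qquad \frac1n\sum_{j\ \text{exceptional}}\varphi(\tau_j)\to0\ \text{ if }E\varphi(\tau)<\infty. \tag{21}$$

Choose a deterministic $\bar w_n$ such that, a.s., $\max_j\hat w_j\le\bar w_n$ for large $n$. For Maronna's class, take $\bar w_n=2u(0)/\rho$. For Tyler's function, take any finite number that $\max_j\hat w_j$ exceeds with conditional probability at most $n^{-2}$. Its size will not matter.

For rational $l>0$, define $S_l^\pm$ by (2) with $a_j=1$ and the following scatter weights. Regular indices receive $l\,w_\rho(\tau_j)$. Exceptional indices receive $0$ in $S_l^-$ and $\bar w_n$ in $S_l^+$.

Both families have the profile of the radial rule $(1,lw_\rho)$. Indeed, there are only $o(n)$ exceptional indices, which settles the empirical law and $H_i$. For $U_i$ and $V_i$, use (21) as follows.

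- If $E\tau<\infty$, the exceptional contribution to $U_i$ vanishes. If $E\tau=\infty$, then $U=\infty$ because $t$ is bounded, and the regular contribution already diverges.
- For Maronna's class, $h_j/\tau_j$ is bounded, so the exceptional contribution to $V_i$ vanishes. For Tyler's function, it vanishes if $J<\infty$. If $J=\infty$, then $V=\infty$ because $t$ is constant, and the regular contribution diverges.

In particular, $\omega_i$ and $1/U_i$ are bounded.

Let $\delta^{(l)}$ solve (4) for the variable $lt$, and write $t_j=\tau_jw_\rho(\tau_j)$. For regular $j$, both $\alpha_{ij}^2$ and $\zeta_{ij}^2$ are $O(n^{-1/2})$. Apply Lemma 1 with $s=0$, $v=0$ and $\alpha=P_j$. Together with Lemma 2 and a union bound, it gives, a.s. and uniformly over regular $j$,

$$d_j^\pm(l):=\frac{r_j^T(S_l^\pm)^{-1}r_j}{\rho N}=\frac{\tau_j}{\rho c}\,\frac{\delta^{(l)}}{1+l\delta^{(l)}t_j}\,(1+o(1)).$$

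By (11), this means

$$\frac{l\,d_j^\pm(l)}{d(\tau_j)}=\frac{1/\delta+t_j}{1/(l\delta^{(l)})+t_j}+o(1). \tag{22}$$

The product $k=l\delta^{(l)}$ solves

$$c\int\frac{x\,\nu(dx)}{k/l+xE[kt/(1+kt)]}=1,$$

so it is strictly increasing in $l$. Since the $t_j$ are bounded, (22) is uniformly above $1$ by a fixed margin when $l>1$, and uniformly below $1$ by a fixed margin when $l<1$.

*Step 4: the regular weights.* Following the idea of [7], we examine the most extreme weight. Let $\Lambda$ be the largest value of $\hat w_j/w_\rho(\tau_j)$ over regular indices, attained at $j$.

Fix $l>1$ and suppose that $\Lambda\ge l$. Comparing weights gives $\hat S\preceq(\Lambda/l)S_l^+$. By (22), there is a constant $l_1\in(1,l)$ such that, for large $n$,

$$\hat d_j\ge\frac l\Lambda\,d_j^+(l)\ge\frac{l_1}\Lambda\,d(\tau_j).$$

Since $u$ is nonincreasing, $\phi$ is nondecreasing and $l_1/\Lambda<1$, we obtain

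$$u(\hat d_j)\le u\Big(\frac{l_1}\Lambda d(\tau_j)\Big)\le\frac\Lambda{l_1}u(d(\tau_j)).$$

Then (20) gives $\Lambda\le\frac n{n-2}\Lambda/l_1$, which is false for large $n$.

Now let $\Lambda>0$ be the smallest such ratio, attained at $j$, and suppose that $\Lambda\le l<1$. Then $\hat S\succeq(\Lambda/l)S_l^-$. By (22), $\hat d_j\le(l_1/\Lambda)d(\tau_j)$ for a constant $l_1\in(l,1)$. The same reasoning gives $\Lambda\ge\Lambda/l_1$, again a contradiction.

Letting $l\to1$, we conclude that $\hat w_j/w_\rho(\tau_j)\to1$ a.s., uniformly over regular $j$. The exceptional weights lie in $[0,\bar w_n]$. Hence (13) holds with $S^\pm=S_1^\pm$. □

### C. Proof of Lemma 5

We first argue without conditioning. Coordinate $k$ of $\tilde\mu_i-\mu_i$ is $\sqrt{C_{kk}}$ times a median of $n_i$ independent draws from $F$. Since $F$ is symmetric and concave on $[0,\infty)$, we have $F(x)-\frac12\ge(F(1)-\frac12)x$ on $[0,1]$. Hoeffding's inequality and a union bound give, a.s. for large $n$,

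$$N^{-1}\|\tilde\mu_i-\mu_i\|^2\le\|C\|\,n^{-2/3}=o(n^{-1/2}).$$

Also, $N^{-1}\|C^{1/2}z_j\|^2\to1$ a.s., uniformly in $j$. With $\tau_j'=\tau_j+n^{-1/2}$, the triangle inequality yields

$$\max_j|\hat\tau_j/\tau_j'-1|\to0\quad\text{a.s.} \tag{23}$$

Now condition on the textures. Let $S$ be the matrix in (2) for the weights $a_j=1/\tau_j'$ and $w_j=\lambda/\tau_j'$. The numbers $w_j\tau_j$ are at most $\lambda$, and tend to $\lambda$ uniformly where $\tau_j$ is bounded away from $0$.

Put $h=\lambda\delta/(1+\lambda\delta)$. If $J<\infty$, the strong law and truncation give

$$H_i\to1-h,\qquad U_i\to\frac{1-h}{\pi_iJ},\qquad V_i\to\pi_ihJ .$$

If $J=\infty$, then $V_i\to\infty$. In both cases the profile is $t=\lambda$ and $\omega\equiv1/J$, so $(\delta\omega)'=1/J$.

For every $v$,

$$v^T(\hat S-I_N)v=\frac\lambda n\sum_{i=0}^1\min_{m\in\mathbb R}\sum_{j\in\mathcal C_i}\frac{(v^Ty_j-m)^2}{\hat\tau_j},$$

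and the same identity holds for $S$ with $\tau_j'$. By (23), $(1-o(1))S\preceq\hat S\preceq(1+o(1))S$.

Furthermore, $\hat\mu_i-\mu_i=X\hat\alpha_i$, where $\hat\alpha_{ij}=\alpha_{ij}(1+o(1))$ uniformly in $j$. The norm $\|X\|$ is a.s. bounded, and

$$\|\alpha_i\|^2\le\frac{n}{\sum_{j\in\mathcal C_i}1/\tau_j'}=O(1).$$

Thus (13) holds with $S^\pm=S$, and Lemma 3 applies. Since $\hat S$ is nondecreasing in $\lambda$ and the centers do not depend on $\lambda$, uniformity follows as in Theorem 1. □

### D. Proof of Proposition 2

Apply Lemma 1 to $S$, with $\alpha=0$ and $v$ ranging over the coordinate vectors. This gives

$$\hat h=n^{-1}\mathrm{Tr}[I_N-T]+o(1)\to\beta\delta=h\quad\text{a.s.}$$

By monotonicity, the convergence is uniform on $\mathcal L$, and so $\hat\delta\to\delta$ uniformly. By (23), $n/\sum_{j\in\mathcal C_i}\hat\tau_j^{-1}\to1/(\pi_iJ)$. By (14), uniformly on compact sets of $\lambda$,

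$$\hat f(\lambda):=\hat\mu^T\hat S^{-1}\hat\mu=\bar f(\lambda)+o(1),\qquad \bar f(\lambda)=\mu^TT\mu+\frac\delta{J\pi_0\pi_1}.$$

Hence $\hat G_i-\bar G_i\to0$ uniformly.

The function $\hat f$ is convex, and the derivatives $\bar f'$ are equicontinuous on compact sets. Therefore $\hat f'-\bar f'\to0$ uniformly on $\mathcal L$. From $\lambda=\beta/(1-\beta\delta)$ and $d\delta/d\beta=-\eta$, we get

$$\frac{d\lambda}{d\beta}=\frac{1-\beta^2\eta}{(1-h)^2},\qquad -\bar f'=(1-h)^2\bar D^{\rm I}.$$

Since $-\hat f'=(1-\hat h)^2\hat D$, we obtain $\hat D-\bar D^{\rm I}\to0$ uniformly. The selected $\lambda$ thus maximizes $\Delta^{\rm I}$ up to $o(1)$, and the selected threshold is $(\bar G_0+\bar G_1)/2+o(1)$. Lemma 5 completes the proof. □
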